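\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Undecidability for Quasi-cyclic Block Jacobi Methods]{Undecidability of Convergence for Quasi-cyclic Block Jacobi Methods with Uniformly Bounded Cosines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
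The paper asks which pivot strategies are convergent for the block Jacobi method for real symmetric matrices. A strategy is called convergent if the off-norm $S(\cdot)$ tends to zero for every matrix, every block partition and every choice of diagonalizing transformations with uniformly bounded cosines. We prove that no algorithm decides whether a quasi-cyclic strategy is convergent, and that no algorithm lists the convergent ones. This holds even for strategies on $m$ blocks with fewer than $m$ repeated steps per sweep. When the transformations are chosen by the usual rule based on QR factorization with column pivoting, it is also undecidable whether one sweep in exact arithmetic satisfies $S(A')\leq cS(A)$, with $c<1$ depending only on the partition. For each fixed block size, the element-wise method included, both problems are coNP-hard. Some quasi-cyclic strategies are convergent for the element-wise method but not for the block method, and the smallest block size at which a strategy fails has no computable bound. The proofs encode matrix solutions of Boolean constraint systems in pivot sequences and use a theorem of Slofstra. The corresponding questions for cyclic strategies remain open.
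\end{abstract}

\maketitle

\section{Introduction}

This paper grew out of the question of how far the class of convergent pivot strategies for the block Jacobi method can be enlarged. Ideally, one would have a criterion that takes a list of pivot pairs and tells whether the method converges. We show that, for quasi-cyclic strategies and for the notion of convergence used in the theory of block Jacobi operators, no effective criterion exists.

The known results give sufficient conditions. Forsythe and Henrici~\cite{FH} proved that the element-wise method converges under the serial strategies if the cosines of the rotation angles stay away from zero. Further strategies were treated in~\cite{Han,Naz,SS}. Drma\v{c}~\cite{Drm} carried the cosine condition over to the block method, and Hari~\cite{Har} developed the block version of the Jacobi operators of Henrici and Zimmermann~\cite{HZ}. Our starting point is the paper of Hari and Begovi\'{c} Kova\v{c}~\cite{HB}, which proves convergence for the large class of generalized serial strategies, both cyclic and quasi-cyclic. The cyclic results were extended to complex block methods in~\cite{BH3}. For recent work on the complexity of the method and on random pivoting see~\cite{DLSW,DS}.

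On the negative side, Brodlie and Powell~\cite{BP} reported a cyclic method that failed because of rounding errors. For matrices of order $4$ every cyclic element-wise method converges~\cite{BH2}, but a single sweep can achieve an arbitrarily small relative reduction of the off-norm~\cite{BH1}. We know of no earlier result on the difficulty of recognizing convergent strategies.

We consider three properties of a strategy, stated precisely in Definition~\ref{def:prop}. Property (C) is convergence of the off-norm to zero for every choice of diagonalizing transformations with uniformly bounded cosines. The other two refer to one fixed standard way of computing the transformations, such as the one from~\cite{Drm}. Property (S) is the ``stronger form'' from~\cite{HB},
\[
S(A')\leq c\,S(A),\qquad 0\leq c<1,
\]
where $A'$ is the result of one sweep in exact arithmetic and $c$ may depend on the partition. Property (P) is convergence in the presence of summable perturbations of the pivot submatrices. For each of the three properties we prove the following.
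\begin{enumerate}
\item It is undecidable whether a quasi-cyclic strategy has the property for all partitions. The strategies that do have it cannot be listed by an algorithm (Theorem~\ref{tm:undec}).
\item For every computable function $f$ there is a quasi-cyclic strategy on some number $m$ of blocks which has the property for all blocks of order at most $f(m)$ and loses it for some larger blocks (Corollary~\ref{tm:size}).
\item For each fixed block size it is coNP-hard to decide whether a quasi-cyclic strategy has the property (Theorem~\ref{tm:np}). This includes the classical element-wise method.
\end{enumerate}
Thus no list of convergent quasi-cyclic strategies that is generated from computable families by computable equivalence relations can be complete. Also, convergence of an element-wise method does not imply convergence of its block version.

These results have two limits. First, our strategies are not cyclic, although they repeat fewer than $m$ steps per sweep. Second, the counterexamples to (C) use the freedom to choose the eigenvectors of a zero pivot submatrix. The counterexamples to (S) and (P) do not use it. However, we do not prove divergence of a fixed standard implementation in exact arithmetic.

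The proofs rest on one construction. To a system of Boolean constraints we assign a pivot sequence. The block Jacobi operators of that sequence are uniform strict contractions unless the constraints can be satisfied by matrices, while a solution by symmetric matrices makes the method stall. The order of the solution corresponds to the block size. Such solutions were studied by Mermin~\cite{Mer} and by Cleve and Mittal~\cite{CM} in quantum information theory, and Slofstra~\cite{Slo} proved that their existence is undecidable. Undecidability is also known for products of arbitrary given matrices~\cite{BT}. In our problem the input contains no matrices, only pairs of indices.

The paper has five sections and an appendix. Section~2 fixes the notation and describes, in terms of isotropic subspaces, the runs in which the off-norm does not decrease. Section~3 contains the construction and its two main properties. The undecidability and hardness results are derived in Section~4, and Section~5 lists open problems. Two perturbation arguments are given in the Appendix.

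\section{Basic concepts and notation}

We mostly use the terminology of~\cite{HB}. All matrices in the Jacobi process are real.

\subsection{Block Jacobi method}\label{sec:method}

A partition $\pi=(n_1,\ldots,n_m)$ of $n$ divides a symmetric matrix $A$ of order $n$ into blocks $A_{ij}$ of size $n_i\times n_j$. The \emph{pivot submatrix} $\widehat A$ of a pair $(i,j)$, $i\neq j$, is the principal submatrix formed by the block rows and columns $i$ and $j$. We identify $(i,j)$ with $(j,i)$ and list the blocks of $\widehat A$ in the order in which the pair is written. An \emph{elementary block matrix} $U$ is an orthogonal matrix that agrees with the identity outside its pivot submatrix $\widehat U$. Its \emph{cosine} is
\[
\gamma(U)=\gamma(\widehat U)=\min\{\sigma_{\min}(U_{ii}),\,\sigma_{\min}(U_{jj})\}.
\]
The block Jacobi method is the process
\begin{equation}\label{jacobi}
A^{(k+1)}=U_k^TA^{(k)}U_k,\quad k\geq0;\qquad A^{(0)}=A,
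\end{equation}
where $U_k$ is an elementary block matrix and $\widehat U_k$ diagonalizes $\widehat A^{(k)}$. Its progress is measured by the off-norm $S(A)=\big(\sum_{s<t}a_{st}^2\big)^{1/2}$.

The matrix $\widehat U_k$ is not unique. A \emph{kernel} is a rule that assigns to every pivot submatrix an orthogonal matrix diagonalizing it.

\begin{Definition}
An orthogonal matrix $\widehat U$ \emph{splits} $\widehat A$ if $\gamma(\widehat U)>1/\sqrt2$, the matrix $\widehat U^T\widehat A\widehat U$ is block diagonal, and its two diagonal blocks have no common eigenvalue. A step is \emph{regular} if some matrix splits its pivot submatrix. A kernel is \emph{standard} if
\begin{itemize}
\item[(i)] its cosines have a positive lower bound depending only on $n_i$ and $n_j$, and
\item[(ii)] whenever $\widehat U$ splits $\widehat A$, its output has the form $\widehat U\diag(G_i,G_j)$ with orthogonal $G_i$, $G_j$.
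\end{itemize}
\end{Definition}

The usual kernel is standard. It computes any orthogonal eigenvector matrix and permutes its columns according to the QR factorization with column pivoting of the first $n_i$ rows. Condition (i) is proved in~\cite{Drm}. For (ii), note that these rows form a column permutation of some matrix $[U_{ii}G_i\ \ U_{ij}G_j]$. Each column of $U_{ii}G_i$ has distance greater than $1/\sqrt2$ from the span of the other columns of $U_{ii}G_i$, while each column of $U_{ij}G_j$ has norm less than $1/\sqrt2$. Hence the pivoting selects the columns of $U_{ii}G_i$. For $n_i=n_j=1$, the classical rotation with angle in $[-\frac\pi4,\frac\pi4]$ is a standard kernel.

Call two matrices \emph{block-similar} if they differ by a block diagonal orthogonal similarity. We will use two facts.
\begin{itemize}
\item[(R1)] Block-similarity preserves the regularity of a step and the norms $\|A_{ij}\|_F$. So, as long as the steps are regular, a standard kernel can be followed up to block-similarity by using any splitting matrices.
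\item[(R2)] If $\widehat U$ splits $\widehat A$ and $\widehat A_\delta\to\widehat A$ as $\delta\to0$, then for small $\delta$ the matrices $\widehat A_\delta$ are split by matrices tending to $\widehat U$. This follows from the continuity of the spectral projectors of separated groups of eigenvalues.
\end{itemize}

\subsection{Pivot strategies}

Let $M=m(m-1)/2$. A finite sequence $\cO$ of pairs is \emph{quasi-cyclic} if it contains each of the $M$ pairs at least once. Repeating it periodically gives the strategy $I_{\cO}$, and one period is a \emph{sweep}. The strategy is \emph{cyclic} if the length $T$ of $\cO$ equals $M$. We write $[\cO_1,\cO_2]$ for concatenation and $\cO^{\leftarrow}$ for the reverse sequence. The column-wise ordering is
\[
\cO_{\rm col}=(1,2),\ (1,3),(2,3),\ \ldots,\ (1,m),\ldots,(m-1,m).
\]
The column-wise ordering of a subset of the indices is defined in the same way.

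\subsection{Global convergence}

We also consider the perturbed process
\begin{equation}\label{perturbed}
A^{(k+1)}=U_k^T\big(A^{(k)}+E_k\big)U_k,\quad k\geq0.
\end{equation}
Here $E_k$ is symmetric and vanishes outside the pivot submatrix, and $\widehat U_k$ is the output of the kernel for $\widehat A^{(k)}+\widehat E_k$. One may think of $E_k$ as the backward error of the kernel.

\begin{Definition}\label{def:prop}
Fix a standard kernel. For a given partition $\pi$, a quasi-cyclic sequence $\cO$ has the property
\begin{itemize}
\item[(C)] if $S(A^{(k)})\to0$ for every process~\eqref{jacobi} under $I_{\cO}$ with $\inf_k\gamma(U_k)>0$, however the $U_k$ are chosen;
\item[(S)] if there is $c<1$ such that $S(A^{(T)})\leq c\,S(A)$ for every symmetric $A$, when~\eqref{jacobi} uses the fixed kernel;
\item[(P)] if $S(A^{(k)})\to0$ for every process~\eqref{perturbed} under $I_{\cO}$ with the fixed kernel and with $\sum_k\|E_k\|_2<\infty$.
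\end{itemize}
\end{Definition}

All our results hold for every standard kernel.

\begin{Remark}
The classes $\mathrm{UBCE}_\pi(\varrho)$ of~\cite{HB} are defined by positive lower bounds for the cosine, none of which exceeds $1/\sqrt2$. Our convergence result holds for every positive lower bound, and our counterexamples to (C) have cosines greater than $1/\sqrt2$. So the results do not change if (C) is restricted to any one of those classes.
\end{Remark}

\subsection{Block Jacobi annihilators and operators}

Let $\mathbf S_0$ be the space of symmetric matrices with zero diagonal blocks, normed by $S$. For an elementary block matrix $U$ with pivot pair $(i,j)$, the \emph{annihilator} $\cR(U)$ maps $B\in\mathbf S_0$ to $U^TBU$ with the pivot submatrix replaced by zero. Then
\begin{equation}\label{loss}
S^2(\cR(U)B)=S^2(B)-\|B_{ij}\|_F^2.
\end{equation}
A \emph{block Jacobi operator} of $\cO$ is a product $\cJ=\cR(U_{T-1})\cdots\cR(U_0)$ in which the pivot pairs of $U_0,\ldots,U_{T-1}$ form $\cO$. Its operator norm is denoted by $\|\cJ\|$.

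\begin{Definition}
A \emph{lossless run} along a finite sequence of pairs is a sequence $B^{(k+1)}=U_k^TB^{(k)}U_k$, with $0\neq B^{(0)}\in\mathbf S_0$, in which the $U_k$ are elementary block matrices with these pivot pairs, $\gamma(U_k)>0$, and $\widehat B^{(k)}=0$ at every step.
\end{Definition}

A lossless run along $\cO$, read backwards with the transformations $U_k^T$, is a lossless run along $\cO^{\leftarrow}$.

\begin{Lemma}\label{lm:compact}
Let $\cO$ be quasi-cyclic and suppose that, for the partition $\pi$, there is no lossless run along $\cO$. Then for every $0<\gamma\leq1$ there is $\mu<1$ such that $\|\cJ\|\leq\mu$ for all block Jacobi operators of $\cO$ whose cosines are at least $\gamma$. Consequently, $\cO$ has the properties {\rm(C)}, {\rm(S)} and {\rm(P)} for $\pi$.
\end{Lemma}

\begin{proof}
The tuples $(B,U_0,\ldots,U_{T-1})$ with $S(B)=1$ and $\gamma(U_k)\geq\gamma$ form a compact set, on which $S(\cJ B)$ attains a maximum $\mu\leq1$. If $\mu=1$, then~\eqref{loss} shows that a maximizer is a lossless run. Hence $\mu<1$.

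In either of the processes~\eqref{jacobi} and~\eqref{perturbed}, let $B^{(k)}$ be $A^{(k)}$ with the diagonal blocks set to zero. Then $B^{(k+1)}=\cR(U_k)B^{(k)}$ and $S(B^{(0)})\leq S(A)$. After the first sweep all diagonal blocks are diagonal, so $S(A^{(k)})=S(B^{(k)})$ for $k\geq T$. The three properties follow.
\end{proof}

\subsection{Subspaces associated with a lossless run}

Fix a lossless run. The form $\xi^TB^{(0)}\zeta$ induces a nondegenerate symmetric bilinear form on $V=\mathbb R^n/\ker B^{(0)}\neq0$. For subspaces of $V$, the symbol $\perp$ refers to this form. A subspace is \emph{isotropic} if the form vanishes identically on it.

Let $Q=U_0\cdots U_{k-1}$ have the block columns $Q_1,\ldots,Q_m$. The \emph{content} $C_i$ of the index $i$ before step $k$ is the image in $V$ of the column space of $Q_i$. Since $B^{(k)}_{ij}=Q_i^TB^{(0)}Q_j$, we have $B^{(k)}_{ij}=0$ if and only if $C_i\perp C_j$. At every moment each content is isotropic, and together they span $V$.

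\begin{Lemma}\label{lm:step}
A step with pivot pair $(i,j)$ changes only the contents of $i$ and $j$. Their new values satisfy
\begin{equation}\label{step}
C_i+C_j=C_i'+C_j'=C_i'+C_j=C_i+C_j',
\end{equation}
and this subspace is isotropic.
\end{Lemma}

\begin{proof}
We have $Q_i'=Q_iU_{ii}+Q_jU_{ji}$ and $Q_j'=Q_iU_{ij}+Q_jU_{jj}$. The three equalities hold because $\widehat U$, $U_{ii}$ and $U_{jj}$ are nonsingular. The subspace is isotropic because the pivot submatrix is zero.
\end{proof}

The next lemma is a qualitative form of the induction step in~\cite[Theorem~3.1]{HB}.

\begin{Lemma}\label{lm:column}
Suppose that the contents of $i_1,\ldots,i_p$ span an isotropic subspace $W$ and that the next steps are $(i_1,j),\ldots,(i_p,j)$, all indices being distinct. Then $W+C_j$ is isotropic. In particular, if consecutive steps form the column-wise ordering of a set of indices, then the contents of these indices span an isotropic subspace, which these steps do not change.
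\end{Lemma}

\begin{proof}
Let $C_j^t$ be the content of $j$ after $t$ of the steps, and let $C_{i_t}$, $C_j$ denote the initial contents. By~\eqref{step}, $W+C_j^t=W+C_j$ for all $t$. The subspace $C_{i_t}$ is orthogonal to $W$ and, by Lemma~\ref{lm:step}, to $C_j^{t-1}$. Hence it is orthogonal to $C_j$. This proves the first assertion. Steps within a set of indices preserve the span of their contents, so the second assertion follows by induction on the columns.
\end{proof}

\section{Strategies defined by constraint systems}

\subsection{Constraint systems and their solutions}

A \emph{constraint system} $\Phi$ consists of finitely many variables and a finite nonempty list of constraints. A constraint is given by a nonempty set of variables, its \emph{scope}, and an explicit nonempty list of \emph{allowed assignments} $a$ of the values $\pm1$ to these variables. Every variable lies in some scope.

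\begin{Definition}
A \emph{solution of order} $d\geq1$ of $\Phi$ assigns a real $d\times d$ matrix $Z_x$ to each variable $x$ so that, for every constraint,
\begin{equation}\label{solution}
\mathbb R^d=\sum_{a\text{ allowed}}\ \ \bigcap_{x\text{ in the scope}}\ker\big(Z_x-a(x)I\big).
\end{equation}
The solution is \emph{symmetric} if all $Z_x$ are symmetric.
\end{Definition}

Equivalently, $Z_x^2=I$, the matrices within each scope commute, and their joint eigenvalues are allowed assignments. Solutions of order $1$ are ordinary satisfying assignments. Symmetric solutions are the real case of the quantum satisfying assignments of~\cite{CM}.

Each constraint defines a \emph{left cell}, whose elements are its allowed assignments. Different cells are regarded as disjoint. Each variable $x$ defines a \emph{right cell} $\{(x,1),(x,-1)\}$. An element $a$ of a left cell is in \emph{conflict} with $(x,-a(x))$ for every $x$ in its scope. Let $D$ be the largest number of conflicts involving one element.

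\subsection{The sequence $\cO_\Phi$}

Fix any angle $0<\theta<\pi/4$ and a positive integer $\kappa$ with $\cos^\kappa\theta\leq\sin\theta$, for example $\theta=\pi/6$ and $\kappa=5$. Put $K=\kappa(D+3)$.

The idea is as follows. A column-wise sweep without its last step lets exactly one block survive, and that block is a pairing between two spaces $L$ and $R$. Further steps force $L$ to be written as a sum of subspaces once for each constraint, and $R$ once for each variable. The remaining steps test these decompositions against each other.

Every block index is either \emph{left} or \emph{right}, and either \emph{working} or \emph{auxiliary}. We start with a left working index $\ell$ and a right working index $r$ and create the others as needed.

\smallskip
\emph{The sequence $\cG_0$.} We process the left cells and then the right cells. At each stage one index on each side is called the \emph{carrier}; initially the carriers are $\ell$ and $r$. To process a cell $\Sigma$, let $w$ be the carrier on the side of $\Sigma$ and let $w^*$ be the other carrier. On the side of $\Sigma$ create the working indices
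\[
z_{a,t}\quad(a\in\Sigma,\ 1\leq t\leq D+1),\qquad p_1,\ldots,p_K,\qquad y.
\]
For each $a\in\Sigma$ in turn, append the pairs
\begin{equation}\label{chain}
(w,z_{a,1}),\ (z_{a,1},z_{a,2}),\ \ldots,\ (z_{a,D},z_{a,D+1}),\ (z_{a,D+1},y).
\end{equation}
Then append
\begin{equation}\label{handover}
(w,p_1),\ \ldots,\ (w,p_K),\quad (y,w),\quad (w,w^*).
\end{equation}
After that, $y$ replaces $w$ as the carrier.

\smallskip
\emph{The sequence $\cG$.} After each pair $(u,v)$ of $\cG_0$, written as above, other than the pairs $(w,w^*)$, insert a pair $(u,h)$. Here $h$ is a new auxiliary index on the side of $u$. These insertions are needed only for the results on property (S).

\smallskip
\emph{The sequence $\cT$.} For each conflict between elements $a$ and $b$ take one pair $(z_{a,t},z_{b,t'})$ with $t,t'\leq D$, using no index twice. The definition of $D$ makes this possible. These pairs are the \emph{tests}. Let $I_L$ consist of the last left carrier and the left indices that occur in tests, and define $I_R$ likewise. The sequence $\cT$ consists of the tests, the column-wise ordering of $I_L$, and the column-wise ordering of $I_R$.

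\smallskip
\emph{The sequence $\cN$.} Add at least one further left auxiliary index, and call the added indices \emph{idle}. Number all indices by $1,\ldots,m$ so that $\ell=m-1$, $r=m$ and $m-2$ is idle. The sequence $\cN$ consists of $\cO_{\rm col}$ without its last pair $(\ell,r)$, followed by the pairs $(q,\ell)$ for all right indices $q\neq r$.

\smallskip
Finally, set
\begin{equation}\label{sequence}
\cF=[\cN,\cG,\cT,\cG_0^{\leftarrow}],\qquad
\cO_\Phi=\cF^{\leftarrow}=[\cG_0,\cT^{\leftarrow},\cG^{\leftarrow},\cN^{\leftarrow}].
\end{equation}
The pair $(\ell,r)$ occurs as $(w,w^*)$ for the first cell, so $\cO_\Phi$ is quasi-cyclic. Its length is $M-1+e$, where $e$ does not depend on the number of idle indices. We take $e$ idle indices, so that the length is less than $M+m$. For fixed $\kappa$, the sequence $\cO_\Phi$ is computed from $\Phi$ in polynomial time.

\subsection{Convergence when there is no solution}

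\begin{Theorem}\label{tm:conv}
Let $\pi=(n_1,\ldots,n_m)$ and suppose that $\Phi$ has no solution of order at most $\min\{n_{m-1},n_m\}$. Then for every $0<\gamma\leq1$ there is $\mu<1$ such that $\|\cJ\|\leq\mu$ for all block Jacobi operators of $\cO_\Phi$ whose cosines are at least $\gamma$. In particular, $\cO_\Phi$ has the properties {\rm(C)}, {\rm(S)} and {\rm(P)} for $\pi$.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lm:compact} and reversal, it suffices to construct a solution of order at most $\min\{n_{m-1},n_m\}$ from a lossless run along $\cF$. We follow the contents through $\cN$, $\cG$ and $\cT$.

\smallskip
\emph{The steps of $\cN$.} Consider the moment just before the step $(1,m)$. By Lemma~\ref{lm:column}, the contents of $1,\ldots,m-1$ span an isotropic subspace. By the same lemma, applied to the steps $(1,m),\ldots,(m-2,m)$, so do the contents of $1,\ldots,m-2,m$. Therefore $C_i\perp V$, that is, $C_i=0$, for all $i\leq m-2$.

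Put $L=C_\ell$ and $R=C_r$. These subspaces are isotropic and span $V$. A vector of $R$ that is orthogonal to $L$ is orthogonal to $V$, so it is zero. The same holds with $L$ and $R$ interchanged. Hence
\begin{equation}\label{LR}
V=L\oplus R,\qquad L^\perp=L,\qquad R^\perp=R,
\end{equation}
and $d=\dim L=\dim R$ satisfies $1\leq d\leq\min\{n_{m-1},n_m\}$.

By~\eqref{step}, each step $(i,m)$, $i\leq m-2$, leaves $C_r=R$ and gives $i$ a content contained in $R$. At each of the following steps $(q,\ell)$ we have $C_q\subseteq R\cap L^\perp=0$. So that step leaves $C_\ell=L$ and gives $q$ a content contained in $L$.

Call an index other than $\ell$ and $r$ \emph{fresh} until its first occurrence in $\cG$. We have shown that, at the start of $\cG$, the carriers have the contents $L$ and $R$, fresh left indices have contents in $R$, and fresh right indices have contents in $L$.

\smallskip
\emph{The steps of $\cG$.} Let $\lambda$ and $\rho$ be the projections onto $L$ and $R$ defined by~\eqref{LR}. Consider a step $(u,v)$ in which $v$ is a fresh left index. Since $\lambda(C_v)=0$, relation~\eqref{step} gives
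\begin{equation}\label{copy}
\lambda(C_v')\subseteq\lambda(C_u)=\lambda(C_u').
\end{equation}
If $C_u=L$, then $C_v\subseteq R\cap L^\perp=0$. Therefore, for such a step,
\begin{equation}\label{keep}
C_u=L\quad\Longrightarrow\quad C_u'=L.
\end{equation}

Let $\Sigma$ be a left cell, and suppose that $C_w=L$ and $C_{w^*}=R$ when its steps begin. Before the step $(y,w)$, the index $w$ is paired only with fresh left indices. By~\eqref{keep}, it keeps the content $L$.

For $a\in\Sigma$, let $V_a$ be the image under $\lambda$ of the content of $z_{a,D+1}$ just after the step $(z_{a,D},z_{a,D+1})$. An index $z_{a,t}$ with $t\leq D$ is, after its first occurrence in $\cG$, paired there only with fresh left indices. Hence~\eqref{copy} shows that at the end of $\cG$
\begin{equation}\label{contain}
V_a\subseteq\lambda(C_{z_{a,D}})\subseteq\cdots\subseteq\lambda(C_{z_{a,1}}).
\end{equation}
The index $y$ starts with $\lambda(C_y)=0$, and the step $(z_{a,D+1},y)$ gives $\lambda(C_y')\subseteq\lambda(C_y)+V_a$. Thus $\lambda(C_y)\subseteq\sum_{a\in\Sigma}V_a$ just before the step $(y,w)$.

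At that step $C_y\subseteq L^\perp=L$, so the subspace in~\eqref{step} is $L$ and $C_w'\subseteq L$. The next step involving $w$ or $w^*$ is $(w,w^*)$, and it forces $C_w'\perp R$. Hence $C_w'=0$, and~\eqref{step} gives $C_y=C_y'=L$. Consequently,
\begin{equation}\label{span}
\sum_{a\in\Sigma}V_a=L.
\end{equation}
The inserted step $(y,h)$ preserves the content $L$ of $y$ by~\eqref{keep}. The step $(w,w^*)$ preserves the content $R$ of $w^*$, because $w$ enters it with content $0$. So the carriers again have the contents $L$ and $R$, and the argument applies to the next cell.

For the right cells we interchange the two sides. This yields subspaces $V_b$ satisfying~\eqref{contain} and~\eqref{span} with $\rho$ and $R$ in place of $\lambda$ and $L$.

\smallskip
\emph{The steps of $\cT$.} By Lemma~\ref{lm:column}, the contents of the indices in $I_L$ after the tests span an isotropic subspace. It contains $L$, the content of the left carrier, so by~\eqref{LR} it equals $L$. Likewise, the contents of the indices in $I_R$ span $R$.

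Now let $(u,v)=(z_{a,t},z_{b,t'})$ be a test, with $u$ a left index. We have just seen that $C_u'\subseteq L$ and $C_v'\subseteq R$. Since $C_u+C_v=C_u'+C_v'$, relation~\eqref{contain} gives
\[
V_a\subseteq\lambda(C_u)\subseteq C_u',\qquad V_b\subseteq\rho(C_v)\subseteq C_v'.
\]
The subspace $C_u'+C_v'$ is isotropic, so
\begin{equation}\label{conflict}
V_a\perp V_b\quad\text{whenever $a$ and $b$ are in conflict.}
\end{equation}

\smallskip
\emph{The solution.} For a variable $x$ and $\epsilon=\pm1$ put $L_{x,\epsilon}=L\cap V_{(x,-\epsilon)}^\perp$. Since $V_{(x,1)}+V_{(x,-1)}=R$, we have $L_{x,1}\cap L_{x,-1}=0$. If $a$ is an allowed assignment of a constraint with $x$ in its scope, then $V_a\subseteq L_{x,a(x)}$ by~\eqref{conflict}. Together with~\eqref{span}, this gives $L=L_{x,1}\oplus L_{x,-1}$.

Let $Z_x$ be the operator on $L$ that acts as $\epsilon I$ on $L_{x,\epsilon}$. On $V_a$, each $Z_x$ with $x$ in the scope acts as $a(x)I$. Thus~\eqref{span} implies~\eqref{solution}, and the matrices of the $Z_x$ in any basis of $L$ form a solution of order $d$.
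\end{proof}

\subsection{Failure when there is a symmetric solution}

\begin{Theorem}\label{tm:div}
Suppose that $\Phi$ has a symmetric solution of order $d$. Let $\pi=(d,\ldots,d)$ and let the strategy be $I_{\cO_\Phi}$.
\begin{itemize}
\item[(i)] There is a periodic process~\eqref{jacobi} with $\gamma(U_k)\geq\cos\theta$ and $S(A^{(k)})=\sqrt d$ for all $k$.
\item[(ii)] For every standard kernel, the supremum of $S(A^{(T)})/S(A)$ over the nondiagonal symmetric matrices $A$ equals $1$.
\item[(iii)] For every standard kernel and all positive numbers $\varepsilon_0,\varepsilon_1,\ldots$, there is a process~\eqref{perturbed} in which all steps are regular, $\|E_k\|_2\leq\varepsilon_k$, and $S(A^{(k)})\geq\sqrt d$ for all $k$.
\end{itemize}
Thus $\cO_\Phi$ has none of the properties {\rm(C)}, {\rm(S)}, {\rm(P)} for $\pi$.
\end{Theorem}

\begin{proof}
We prove (i) here. Assertions (ii) and (iii) are derived from it in the Appendix.

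For an element $a$ of a left cell, let $P_a$ be the orthogonal projector onto the corresponding joint eigenspace in~\eqref{solution}. For the right cells put $P_{(x,\epsilon)}=\frac12(I+\epsilon Z_x)$. The projectors of each cell are mutually orthogonal and sum to $I$. If $a$ and $b$ are in conflict, then $P_aP_b=0$.

We construct a lossless run along $\cF$ whose matrices have the form
\[
B=XY^T+YX^T,\qquad X,Y\in\mathbb R^{n\times d}.
\]
The $d\times d$ blocks of $X$ and $Y$ will satisfy $X_i=0$ for right indices and $Y_i=0$ for left indices. Then $B_{ij}=0$ if $i$ and $j$ are on the same side, and $B_{ij}=X_iY_j^T$ if $i$ is left and $j$ is right. A transformation $U$ replaces $X$ and $Y$ by $U^TX$ and $U^TY$. Initially $X_\ell=Y_r=I$ and all other blocks are zero.

We use the identity at all steps of $\cN$ and $\cT$, at the steps $(w,w^*)$, and at the steps with an auxiliary index. At the other steps we use matrices
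\begin{equation}\label{rotation}
\widehat U=G(P,\phi)=\begin{bmatrix}I-(1-\cos\phi)P&\sin\phi\,P\\-\sin\phi\,P&I-(1-\cos\phi)P\end{bmatrix},\qquad|\phi|\leq\theta,
\end{equation}
where $P$ is an orthogonal projector. They have cosines at least $\cos\theta$ and act within one side. So only the steps joining a left and a right index have to be checked. Those of $\cN$ have zero pivot blocks, because $\cN$ does not contain $(\ell,r)$.

Write $c=\cos\theta$ and $s=\sin\theta$. Suppose that $X_w=\omega I$, $\omega>0$, when the steps of a left cell begin. Use $G(P_a,\theta)$ at all steps~\eqref{chain}. After this has been done for every $a$ in the cell, we have
\[
X_{z_{a,t}}=cs^t\omega P_a,\qquad X_y=s^{D+2}\omega I,\qquad X_w=c\,\omega I.
\]
Use $G(I,\theta)$ at the steps $(w,p_t)$, which gives $X_w=c^{K+1}\omega I$. At the step $(y,w)$ use $G(I,\phi)$ with
\[
\tan\phi=-c^{K+1}/s^{D+2}.
\]
The choice of $K$ gives $|\tan\phi|\leq s$, so we can take $|\phi|\leq\theta$. After this step $X_w=0$ and $X_y$ is a positive multiple of $I$. Hence the step $(w,w^*)$ has a zero pivot block, and we can continue with the next cell. The right cells are treated in the same way with $Y$ in place of $X$.

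The pivot block of a test is a multiple of $P_aP_b=0$. Finally, along $\cG_0^{\leftarrow}$ we undo the transformations used in $\cG$. This gives a lossless run along $\cF$ that ends at its initial matrix. We reverse it and repeat it periodically. Every orthogonal matrix diagonalizes a zero pivot submatrix, so the result is a process~\eqref{jacobi} under $I_{\cO_\Phi}$. Its off-norm is constantly $\sqrt d$.
\end{proof}

\section{Undecidability and hardness}

\subsection{Arbitrary block sizes}

A constraint system is \emph{linear} if each constraint prescribes the product, $1$ or $-1$, of the values in its scope. Its \emph{solution group} has a generator $g_x$ for each variable and a central generator $J$. The remaining relations say that every generator has square $1$, and that the generators within each scope commute and have product $1$ or $J$, according as the prescribed product is $1$ or $-1$.

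We use the following result. It is Corollary~1.4 of~\cite{Slo} combined with Theorem~3.2 there, the latter being due to Cleve and Mittal~\cite{CM}.

\begin{Theorem}[\cite{Slo}]\label{tm:slofstra}
No algorithm decides, for a given linear system, whether $J$ is nontrivial in some finite-dimensional representation of its solution group.
\end{Theorem}

Empty equations and unused variables are trivially eliminated, so our conventions on constraint systems do not affect this statement. The next lemma closes the gap between the two kinds of solutions in Theorems~\ref{tm:conv} and~\ref{tm:div}. Its proof is a standard argument.

\begin{Lemma}\label{lm:linear}
For a linear system the following are equivalent:
\begin{itemize}
\item[(i)] it has a symmetric solution of some order;
\item[(ii)] it has a solution of some order;
\item[(iii)] $J$ is nontrivial in some finite-dimensional representation of the solution group.
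\end{itemize}
\end{Lemma}

\begin{proof}
Clearly (i) implies (ii). A solution defines the representation $g_x\mapsto Z_x$, $J\mapsto-I$, so (ii) implies (iii).

Assume (iii). By Malcev's theorem~\cite{Mal}, a finitely generated group of matrices over a field is residually finite. So the solution group has a finite quotient in which $J\neq1$. In the real regular representation of that quotient, the eigenspace of $J$ for the eigenvalue $-1$ is nonzero and invariant. On it the $g_x$ act as orthogonal involutions, hence as symmetric operators. Within each scope they commute and have the prescribed product. Their matrices in an orthonormal basis form a symmetric solution.
\end{proof}

We call such a linear system \emph{solvable}. For a given $d$, the existence of a solution of order $d$ is a question about real polynomial equations, and it is decidable by Tarski's theorem~\cite{Tar}.

\begin{Theorem}\label{tm:undec}
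Take any one of the properties {\rm(C)}, {\rm(S)}, {\rm(P)}. The set of quasi-cyclic sequences that have this property for every partition is not recursively enumerable. In particular, it is undecidable. The same holds if only sequences of length less than $M+m$ are considered.
\end{Theorem}

\begin{proof}
Let $\Phi$ be linear. If it is not solvable, then $\cO_\Phi$ has all three properties for every partition, by Theorem~\ref{tm:conv}. If it is solvable, then all three fail for some partition, by Lemma~\ref{lm:linear} and Theorem~\ref{tm:div}.

An enumeration of the sequences in question would therefore give an enumeration of the unsolvable linear systems. The solvable ones are enumerated by testing $d=1,2,\ldots$ in turn. Together, the two enumerations would decide solvability, contrary to Theorem~\ref{tm:slofstra}.
\end{proof}

It follows that every effectively generated class of convergent quasi-cyclic strategies omits infinitely many convergent ones. Likewise, a recursively axiomatized theory that proves only true statements of the form ``$\cO$ has property (C) for every partition'' cannot prove all of them.

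\begin{Corollary}\label{tm:size}
For every computable function $f\colon\mathbb N\to\mathbb N$ there are $m$ and a quasi-cyclic sequence on $m$ indices which has {\rm(C)}, {\rm(S)} and {\rm(P)} for all partitions with blocks of order at most $f(m)$, and has none of them for some partition $(d,\ldots,d)$.
\end{Corollary}

\begin{proof}
Let $m(\Phi)$ be the number of indices of $\cO_\Phi$. If every solvable linear system $\Phi$ had a solution of order at most $f(m(\Phi))$, then solvability would be decidable. So some solvable $\Phi$ has no such solution. Apply Theorem~\ref{tm:conv}, Lemma~\ref{lm:linear} and Theorem~\ref{tm:div} to it.
\end{proof}

\begin{Example}
The magic square~\cite{Mer} is the linear system with nine variables in a $3\times3$ array, with row products $1,1,1$ and column products $1,1,-1$. Multiplying all the equations shows that it has no solution of order $1$. It has the symmetric solution of order $4$
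\[
\begin{array}{ccc}
X\otimes I&I\otimes X&X\otimes X\\
I\otimes Z&Z\otimes I&Z\otimes Z\\
X\otimes Z&Z\otimes X&XZ\otimes ZX
\end{array}
\qquad\text{with}\quad
X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
So $\cO_\Phi$ is an explicit sequence for which the element-wise method has all three properties, while the method with $4\times4$ blocks has none of them.
\end{Example}

\subsection{A fixed block size}

In the next proof, extra constraints force the matrices of a solution to commute. This device is familiar from the theory of constraint system games; see~\cite{Ji}.

\begin{Theorem}\label{tm:np}
Fix $b\geq1$ and one of the properties {\rm(C)}, {\rm(S)}, {\rm(P)}. It is coNP-hard to decide whether a quasi-cyclic sequence of length less than $M+m$ has that property for the partition $(b,\ldots,b)$.
\end{Theorem}

\begin{proof}
Given a 3-CNF formula, let $\Phi$ have one constraint for each clause, allowing the assignments that satisfy it. For each pair of variables add a constraint allowing all four assignments. The sequence $\cO_\Phi$ is computed from the formula in polynomial time.

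If $a$ satisfies the formula, then $Z_x=a(x)I_b$ is a symmetric solution of order $b$, and the property fails by Theorem~\ref{tm:div}. Conversely, the matrices of any solution are commuting involutions, and their eigenvalues on a common eigenvector satisfy the formula. So if the formula is unsatisfiable, then $\Phi$ has no solution, and the property holds by Theorem~\ref{tm:conv}.
\end{proof}

For $b=1$ and property (S), this is a statement about the classical Jacobi method in exact arithmetic, with rotation angles in $[-\frac\pi4,\frac\pi4]$.

\section{Conclusion and future work}

The convergence theory of block Jacobi methods has advanced by enlarging explicit classes of strategies. For quasi-cyclic strategies, we have shown that no effectively generated class can capture exactly those that converge for all transformations with uniformly bounded cosines. The same is true for those that satisfy the one-sweep estimate with a standard kernel. The cause is the arbitrary block size, which lets noncommuting transformations satisfy conditions that scalars cannot. Even for scalars, the two problems are coNP-hard.

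Two questions remain open. The first is whether Theorems~\ref{tm:undec} and~\ref{tm:np} hold for cyclic strategies. Our construction uses all pairs but one to establish~\eqref{LR}, so it has to repeat some of them. The second is whether global convergence is undecidable for a fixed standard kernel in exact arithmetic. Theorem~\ref{tm:div}(ii) gives one arbitrarily slow sweep in that setting, but not an infinite run.

\appendix

\section{Proofs omitted in the main text}

Throughout the Appendix, $B^{(k)}$ and $U_k$ denote the periodic lossless run under $I_{\cO_\Phi}$ from the proof of Theorem~\ref{tm:div}(i). Each $\widehat U_k$ has the form~\eqref{rotation}, since $G(P,\phi)^T=G(P,-\phi)$.

\subsection{Proof of Theorem~\ref{tm:div}(ii)}

We place small blocks in the auxiliary rows, so that each step $(u,h)$ steers the kernel to the desired transformation at the next step. These blocks are chosen backwards in time.

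Let $\Delta$ be the block diagonal matrix with the block $I$ at left working indices, $-I$ at right working indices, and $0$ at auxiliary indices. Let $k_0$ and $k_1$ be the first steps of $\cG^{\leftarrow}$ and $\cN^{\leftarrow}$ in~\eqref{sequence}. Let $k_2$ be the last step of the sweep with the pair $(1,m-1)$. The later steps of the sweep involve neither $\ell$ nor $r$.

Fix $0<\eta<1$. Call a symmetric matrix \emph{good at $k$} if, when it is taken as $A^{(k)}$, the steps $k,\ldots,k_2$ are regular and
\[
\big\|A^{(k_2+1)}_{\ell r}\big\|_F>(1-\eta)\sqrt d.
\]
By (R1) and (R2), the matrices that are good at $k$ form an open set, which is invariant under block-similarity. If $A$ is good at $0$, then $S(A^{(T)})>(1-\eta)\sqrt d$.

Cut $\cG^{\leftarrow}$ into groups, each being either a single step $(w,w^*)$ or two steps $(u,h),(u,v)$. We prove the following claim by backward induction.

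\smallskip
\emph{If $k=k_1$ or $k$ is the first step of a group, then there are arbitrarily small symmetric matrices $H$ such that $\Delta+B^{(k)}+H$ is good at $k$, and each nonzero block of $H$ joins a working index to an auxiliary index that does not occur before step $k$.}

\smallskip
Let $k=k_1$. Then $B^{(k)}_{\ell r}=B^{(k)}_{r\ell}=I$, and the other blocks of $B^{(k)}$ vanish. Let $g=m-2$, which is idle, and let $H$ have only the blocks $H_{gr}=H_{rg}=\delta I$, with small $\delta>0$. All blocks are multiples of $I$, so we may compute with scalars. A step is regular if its two diagonal entries differ.

The steps $(q,\ell)$ that open $\cN^{\leftarrow}$ are regular and change nothing. The next step is $(g,r)$, a rotation through a nonzero angle of size $O(\delta)$. It moves the diagonal entry of $r$ below $-1$, makes that of $g$ of size $O(\delta^2)$, and creates a nonzero entry of size $O(\delta)$ at $(g,\ell)$. The steps $(i,r)$, $i<g$, have zero off-diagonal entries, and the diagonal entry of $i$ is $0$ or $\pm1$. So they are regular and change nothing. In the same way, the step $(g,\ell)$ rotates through an angle of size $O(\delta)$ and moves the diagonal entry of $\ell$ above $1$. The steps $(i,\ell)$, $i<g$, are then regular and change nothing. The final $(\ell,r)$ block tends to $I$ as $\delta\to0$. This proves the claim for $k_1$.

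Suppose that the group starting at $k$ is a step $(w,w^*)$. Then $B^{(k)}=B^{(k+1)}$. For a matrix supplied by the claim at $k+1$, the pivot submatrix of step $k$ is $\pm\diag(I,-I)$. The identity splits it, so the same matrix is good at $k$.

Now suppose that the group is $(u,h),(u,v)$. Put $U=U_{k+1}$ and write $\widehat U=G(P,\phi)$. Let $\widetilde A=\Delta+B^{(k+2)}+\widetilde H$ be supplied by the claim at $k+2$. The indices $u$ and $v$ are working indices on the same side, so $U$ commutes with $\Delta$ and
\[
A_0=U\widetilde AU^T=\Delta+B^{(k)}+U\widetilde HU^T.
\]
The block row $h$ of $A_0$ is zero, and its submatrix for the pair $(u,v)$ is $\sigma I$ with $\sigma=\pm1$. Put $F=-\frac12\tan(2\phi)P$. Obtain $A_\delta$ from $A_0$ by changing only the blocks joining $h$ to $u$ and $v$, so that the principal submatrix for $u,v,h$ becomes
\[
\sigma\begin{bmatrix}I&0&\delta I\\0&I&\delta F\\ \delta I&\delta F&0\end{bmatrix}.
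\]
Then $A_\delta$ has the form required in the claim.

For $A_\delta$, the step $(u,h)$ is regular. It is a rotation through the angle $\psi=\frac12\arctan(2\delta)$. It turns the $(u,u)$ block into $\frac\sigma2\big(1+\sqrt{1+4\delta^2}\big)I$ and the $(u,v)$ block into $\sigma\delta\sin\psi\,F$. So the pivot submatrix of the step $(u,v)$ is $\sigma(I+\delta^2W_\delta)$, where
\[
W_\delta\longrightarrow W=\begin{bmatrix}I&F\\F&0\end{bmatrix}\qquad\text{as }\delta\to0.
\]
A computation on the range and on the null space of $P$ gives
\[
\widehat U^TW\widehat U=\diag(I+\nu P,\,-\nu P),\qquad\nu=\frac12\Big(\frac1{\cos2\phi}-1\Big)\geq0.
\]
Since $\gamma(\widehat U)\geq\cos\theta>1/\sqrt2$, the matrix $\widehat U$ splits $W$. By (R2), for small $\delta>0$ the matrix $W_\delta$, and hence $\sigma(I+\delta^2W_\delta)$, is split by a matrix tending to $\widehat U$. Thus both steps are regular and, up to block-similarity, their result tends to $U^TA_0U=\widetilde A$. Goodness at $k+2$ is an open condition, so $A_\delta$ is good at $k$ for all small $\delta>0$. This completes the induction.

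Finally, take a matrix $\Delta+B^{(k_0)}+H$ supplied by the claim at $k_0$. Every pair in $[\cG_0,\cT^{\leftarrow}]$ consists of working indices, so its block in $H$ is zero. Its block in $B^{(k_0)}$ is zero as well. Indeed, the pair lies within one side, or is a test, or contains a former carrier, whose blocks in $X$ and $Y$ vanish.

Add small multiples of $I$ to the diagonal blocks, so that they become distinct multiples of $I$. By openness, the resulting matrix $A$ is still good at $k_0$. The identity splits its pivot submatrices at all steps before $k_0$, so $A$ is good at $0$. Therefore
\[
\frac{S(A^{(T)})}{S(A)}\geq\frac{(1-\eta)\sqrt d}{\sqrt d+S(H)}.
\]
Both $\eta$ and $H$ can be taken arbitrarily small, and the off-norm never increases. This proves the assertion. \qed

\subsection{Proof of Theorem~\ref{tm:div}(iii)}

Put $\tau_k=\frac12\min\{\varepsilon_k,\ldots,\varepsilon_{k+T}\}$. Let $\Lambda^{(0)}=0$, and obtain $\Lambda^{(k+1)}$ from $\Lambda^{(k)}$ by replacing the pivot submatrix of step $k$ with $\diag(\tau_kI,0)$. Define
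\[
A^{(k)}=B^{(k)}+\Lambda^{(k)},\qquad
\widehat E_k=\widehat U_k\diag(\tau_kI,0)\widehat U_k^T-\widehat\Lambda^{(k)}.
\]
Then $\widehat U_k$ splits $\widehat A^{(k)}+\widehat E_k$, and $A^{(k+1)}=U_k^T(A^{(k)}+E_k)U_k$. Every index occurs in any $T$ consecutive steps. So each diagonal block of $\Lambda^{(k)}$ is $0$ or $\tau_jI$ with $k-T\leq j<k$, and hence $\|E_k\|_2\leq\varepsilon_k$.

By (R1), a standard kernel produces matrices block-similar to the $A^{(k)}$, provided that each $E_k$ is transformed by the same similarity as $A^{(k)}$. This changes neither $\|E_k\|_2$ nor the Frobenius norms of the off-diagonal blocks. So the off-norm stays at least $\sqrt d$. \qed

\end{document}
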